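\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}

\title[Overlapping Recovery Sets and Lengths of Singleton-Optimal LRCs]{Overlapping Recovery Sets and the Lengths of Singleton-Optimal Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{open}{Open Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
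\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{abstract}
Most work on the lengths of Singleton-optimal linear locally repairable codes assumes that the recovery sets are disjoint. We ask how much length can be gained by letting them overlap. Fix the locality $r$ and the dimension $k=(t+1)r-s$, where $t\ge1$ and $0\le s\le (r-5)/2$. For all sufficiently large $q$ of characteristic at least $r$, we prove that a $q$-ary Singleton-optimal code has length at most $q+1+\lfloor s/t\rfloor$, and at most $q+1$ if its recovery sets are disjoint. Earlier bounds exceed $q$ by an amount of order $k$. If $s<t(t+1)$ and the remainder of $s$ modulo $t$ is not $1$, we construct codes attaining our bound for infinitely many primes $q$. Thus overlap can give a strict gain, and every positive integer occurs as the exact excess over $q+1$.

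We also treat unbounded dimension. Fix $r\ge5$ and let $q$ be a large prime. We show that a Singleton-optimal code with $r\mid k$, $k>r$ and minimum distance greater than $44q/45$ has length at most $q+1$, and that it is a concatenation of an interleaved MDS code with Reed--Solomon codes. Both upper bounds come from a gluing theorem for the Reed--Solomon codes obtained by shortening at different recovery sets.
\end{abstract}

\maketitle

\section{Introduction}

A storage system should be able to rebuild one lost symbol cheaply and also survive the loss of many. Locally repairable codes were introduced to meet both demands. A linear code has \emph{locality} $r$ if each coordinate lies in the support of a dual codeword of weight at most $r+1$. Such a support is called a \emph{recovery set}. The code has \emph{disjoint recovery sets} if some family of recovery sets partitions the coordinates. All codes in this paper are linear, and an $[n,k,d;r]_q$ code is a code over $\F_q$ of length $n$, dimension $k$, minimum distance $d$ and locality $r$. Gopalan et al.\ \cite{GHSY} proved that
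\begin{equation}\label{eq:S}
d\le n-k-\left\lceil\frac kr\right\rceil+2 ,
\end{equation}
and a code for which equality holds is \emph{Singleton-optimal}. We always assume $k>r$ and write
\begin{equation}\label{eq:ts}
k=(t+1)r-s,\qquad t\ge1,\quad 0\le s\le r-1 .
\end{equation}
In this notation, Singleton-optimality means $n-d=k+t-1$.

For an MDS code of fixed dimension at least two over a large field of odd order, the maximum length is exactly $q+1$. We look for the corresponding exact value for Singleton-optimal codes. In particular, we ask whether the usual assumption of disjoint recovery sets is harmless: \emph{can overlapping recovery sets make a Singleton-optimal code longer, and if so, by how much?}

\subsection{Known results}

For constant $d$, the length of a Singleton-optimal code can be superlinear in $q$ \cite{GXY}. Upper bounds for that regime which allow overlapping recovery sets are given in \cite{LWXY,ZC}. Our subject is the opposite regime, where $d$ is close to $q$. There the known bounds come from the observation that shortening at $t$ recovery sets leaves an MDS code; see Hao et al.\ \cite{Hao} and Liu, Wu, Xing and Yuan \cite{LWXY}. The latter paper, which is our starting point, proves the following with no assumption on the recovery sets.

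\begin{prop}[see {\cite[Theorem 3.7 and Corollary 3.8]{LWXY}}]\label{prop:LWXY}
Assume the MDS conjecture. A Singleton-optimal $[n,k,d;r]_q$ code with $k\not\equiv1\pmod r$, $d\ge3$ and $n\ge2(r+1)$ satisfies $n\le q+1+k+k/r$. Hence $n\le q+O(1)$ if $k$ is constant, and $n\le q/\lambda+O(1)$ if $d=\lambda n$.
\end{prop}

For odd $q$, the same argument without rounding gives
\begin{equation}\label{eq:old}
n\le q+1+t(r+1).
\end{equation}
The term $t(r+1)$ counts the coordinates lost in the shortening. A proof of the MDS conjecture in characteristic at least five has recently been announced \cite{MDS}, but no bound on the length of MDS codes can remove that term. We do not use the conjecture.

On the side of constructions, Tamo and Barg \cite{TB} obtained lengths up to $q$. Jin, Ma and Xing extended their method to the projective line.

\begin{prop}[see \cite{JMX}]\label{prop:JMX}
If $(r+1)\mid(q+1)$, $r\mid k$ and $k/r\le (q+1)/(r+1)$, then there is a Singleton-optimal $[q+1,k,d;r]_q$ code with disjoint recovery sets.
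\end{prop}

Gao and Yang \cite{GY} and Zhu and Zhao \cite{ZZ} lengthen codes of this type by extra coordinates. For one local erasure they reach lengths up to $q+2$, with optimality measured in part against sharpened forms of \eqref{eq:S}. For $k\equiv1\pmod r$ and certain $r$, elliptic curves give lengths close to $q+2\sqrt q$ \cite{LMX}. For fixed $k\not\equiv 1\pmod r$ and large $q$, we know of no earlier construction longer than $q+2$, and of no earlier determination of the maximum length.

\subsection{Our results and comparison}

Let $p$ be the characteristic of $\F_q$. Our upper bounds hold under the condition
\begin{equation}\label{eq:H}
r\ge 2s+3\left\lceil\frac rp\right\rceil+2 .
\end{equation}
This forces $p\ge5$. For $p\ge r$ it reads $r\ge 2s+5$. For $s=0$ it holds whenever $r\ge5$ and $p\ge7$.

\begin{theorem}\label{thm:A}
For all $k>r$ there is a number $q_0(k,r)$ with the following property. If $q\ge q_0(k,r)$ and \eqref{eq:H} holds, then every Singleton-optimal $[n,k,d;r]_q$ code satisfies
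\[
n\le q+1+\left\lfloor\frac st\right\rfloor .
\]
If in addition the code has disjoint recovery sets, then $n\le q+1$.
\end{theorem}

The extra term is needed. The next theorem gives codes with $c$ coordinates that are shared among the recovery sets.

\begin{theorem}\label{thm:B}
Let $c$ be an integer with $0\le c\le t$, $tc\le s$ and $s-tc\ne1$. Put $e=r+1-c$. If $e\mid(q+1)$ and $q+1\ge(t+1)e$, then there is a Singleton-optimal $[q+1+c,k,d;r]_q$ code.
\end{theorem}

Taking $c=\lfloor s/t\rfloor$, we obtain the exact value of the $O(1)$ in Proposition \ref{prop:LWXY} for the following parameters.

\begin{cor}\label{cor:exact}
Suppose that $r\ge2s+5$, $s<t(t+1)$ and $s-tc\ne1$, where $c=\lfloor s/t\rfloor$. For all sufficiently large $q\equiv-1\pmod{r+1-c}$ of characteristic at least $r$, the maximum length of a $q$-ary Singleton-optimal code of dimension $k$ and locality $r$ is exactly $q+1+c$. If $c\ge1$, no code of this length has disjoint recovery sets.
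\end{cor}

By Dirichlet's theorem, infinitely many primes $q$ qualify. Every $c\ge1$ occurs, for example with $t=c$, $s=c^2$ and $r=2c^2+5$. Table I lists the first cases.

{\footnotesize
\begin{center}
Table I\\ Maximum lengths for large primes $q\equiv-1\pmod e$\\ \smallskip
\begin{tabular}{|c|c|c|c|c|c|}\hline\hline
$(k,r)$ & $(t,s)$ & $e$ & Proposition \ref{prop:LWXY} & Bound \eqref{eq:old} & Exact value\\ \hline
$(10,5)$ & $(1,0)$ & $6$ & $q+13$ & $q+7$ & $q+1$\\ \hline
$(13,7)$ & $(1,1)$ & $7$ & $q+15$ & $q+9$ & $q+2$\\ \hline
$(35,13)$ & $(2,4)$ & $12$ & $q+38$ & $q+29$ & $q+3$\\ \hline
$(83,23)$ & $(3,9)$ & $21$ & $q+87$ & $q+73$ & $q+4$\\ \hline\hline
\end{tabular}
\end{center}}
\medskip

When $r\mid k$, the dimension need not be fixed, and we can also describe the codes. For odd $q$, put
\[
\delta(q)=\begin{cases}\frac{44}{45}\,q&\text{if $q$ is prime},\\[2pt] q-\frac14\sqrt q&\text{otherwise}.\end{cases}
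\]

\begin{theorem}\label{thm:C}
For every $r\ge5$ there is a number $q_0(r)$ with the following property. Let $q\ge q_0(r)$ have characteristic at least $7$, and let $\mC$ be a Singleton-optimal $[n,k,d;r]_q$ code with $r\mid k$, $k>r$ and $d>\delta(q)$. Then $n\le q+1$.

Moreover, the coordinates are partitioned into recovery sets $T_1,\dots,T_N$ of size $r+1$, and there are distinct points $\xi(P)\in\PP^1(\F_q)$, scalars $\eta_P\in\F_q^*$ and an $[N,k/r]$ MDS code $\mB$ such that $\mC$ consists of the words
\[
\bigl(\eta_P\,f_i(\xi(P))\bigr)_{1\le i\le N,\ P\in T_i},\qquad f_i=\sum_{j=0}^{r-1}b_{j,i}\,x^j,\qquad \mathbf b_0,\dots,\mathbf b_{r-1}\in\mB .
\]
\end{theorem}

The codes of \cite{TB,JMX} have this form, with $\mB$ a Reed--Solomon code. So the form of those constructions is forced when the distance is this large.

Open Problem 1 of \cite{LWXY} asks for the maximum length when $d=\lambda n$. Over a prime field, a code with $n\ge q+2$ and $d\ge\frac{44}{45}n$ has $d>\delta(q)$. Theorem \ref{thm:C} therefore answers the problem in the following range.

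\begin{cor}\label{cor:lambda}
Let $r\ge5$ and let $q$ be a prime that is sufficiently large in terms of $r$. Every Singleton-optimal $[n,k,d;r]_q$ code with $r\mid k$, $k>r$ and $d\ge\frac{44}{45}n$ has $n\le q+1$.
\end{cor}

This bound is attained when $(r+1)\mid(q+1)$, by Proposition \ref{prop:JMX}. For fixed $\lambda$ with $\frac{44}{45}\le\lambda<1$, it improves the bound $q/\lambda+O(1)$ by a term linear in $q$.

We briefly explain the method. By theorems of Segre and Voloch, each MDS code obtained by shortening is a generalized Reed--Solomon code. It therefore labels the surviving coordinates by distinct points of $\PP^1(\F_q)$. We show that the labellings from different shortenings can be glued. The model for this is the classical projection theorem for arcs \cite[Theorem 24]{BL}. In that theorem the two shortened codes share a large subcode, whereas ours meet only in the zero word. Instead, we deform one labelling into another and show that a nontrivial deformation would need more than the available dimension.

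Our upper bounds do not cover $s>(r-5)/2$. In particular they say nothing about $r\le4$ or $k\equiv1\pmod r$. They also exclude characteristics $2$ and $3$, and the proof gives no explicit value of $q_0$. The two theorems on fixed dimension suggest the following question.

\begin{open}
Fix $k\not\equiv1\pmod r$. Is $n\le q+1+\min\{t,\lfloor s/t\rfloor\}$ for every Singleton-optimal $[n,k,d;r]_q$ code, once $q$ is odd and large enough?
\end{open}

\subsection{Organization of the paper}
Section 2 collects facts on Reed--Solomon codes and on recovery sets. Section 3 proves the gluing theorem. Section 4 deduces Theorems \ref{thm:A} and \ref{thm:C}. Section 5 contains the construction for Theorem \ref{thm:B} and can be read independently.

\section{Preliminaries}

\subsection{Generalized Reed--Solomon codes}

We regard words as functions on the set $X$ of coordinates, and we write $[n]=\{1,\dots,n\}$. To \emph{shorten} a code at $A\subseteq X$ is to take the words vanishing on $A$ and restrict them to $X\setminus A$.

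Let $\mP_u$ be the space of polynomials in $x$ of degree less than $u$. For $f\in\mP_u$, let $f(\infty)$ be the coefficient of $x^{u-1}$. Evaluations at any $u$ distinct points of $\PP^1$ are linearly independent functionals on $\mP_u$.

\begin{defn}
A \emph{generalized Reed--Solomon (GRS) code} of dimension $u\le|X|$ is a code $\{v\cdot f(\xi):f\in\mP_u\}$, where $\xi:X\to\PP^1(\F_q)$ is injective and $v:X\to\F_q^*$. We call $\xi$ a \emph{locator} and $v$ a \emph{multiplier}. Two locators, defined on subsets of a common set, are \emph{compatible} if they differ by a M\"obius transformation on the intersection of their domains.
\end{defn}

Composing a locator with a M\"obius transformation gives a locator of the same code, with a different multiplier. Shortening at fewer than $u$ coordinates gives a GRS code with the restricted locator. The following converse is standard.

\begin{lemma}\label{lem:unique}
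Any two locators of a GRS code of dimension $u\ge2$ and length at least $2u-1$ are compatible.
\end{lemma}
\begin{proof}
Shorten at a set $A$ of $u-2$ coordinates. The two locators give two generator matrices of the same two-dimensional code, so they differ by a M\"obius transformation outside $A$. Two disjoint choices of $A$ leave at least three common coordinates. They therefore give the same transformation.
\end{proof}

\begin{lemma}[Segre, Voloch]\label{lem:SV}
Let $q$ be odd. An MDS code over $\F_q$ of dimension $u$ with $3\le u<q$ and of minimum distance $d>\delta(q)$ is a GRS code.
\end{lemma}
\begin{proof}
The columns of a generator matrix form an arc of size $d+u-1$. Projecting from any $u-3$ of its points gives a planar arc of size $d+2$. For odd $q$, a planar arc lies on a conic if it has more than $q-\frac14\sqrt q+\frac74$ points \cite{Se}. For prime $q$, more than $\frac{44}{45}q+2$ points suffice \cite{Vo}. An arc all of whose planar projections lie on conics is contained in a normal rational curve \cite[Corollary 25]{BL}.
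\end{proof}

We also use Weil's character sum bound \cite[Theorem 5.41]{LN} in the following form. If $q$ is odd and $\Delta\in\F_q[x]$ is not a constant times a square, then $\Delta$ takes square values at no more than $q/2+O(\sqrt q\deg\Delta)$ elements of $\F_q$.

\subsection{Recovery sets of Singleton-optimal codes}

Let $\mC$ be a Singleton-optimal $[n,k,d;r]_q$ code. For $A\subseteq[n]$, let $\rk(A)$ be the rank of the corresponding columns of a generator matrix. Put $\nul(A)=|A|-\rk(A)$. This is the dimension of the space of dual words supported in $A$.

A \emph{circuit} is a minimal support of a nonzero dual word. We call it \emph{small} if it has at most $r+1$ elements. Small circuits have rank at most $r$. They cover $[n]$, since the support of any dual word is a union of circuits. The next lemma goes back to \cite{GHSY}.

\begin{lemma}\label{lem:null}
\begin{itemize}
\item[{\rm (i)}] If $\rk(A)<k$, then $\nul(A)\le t$.
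\item[{\rm (ii)}] If $r\mid k$, then the small circuits have size $r+1$ and partition $[n]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Add independent columns to $A$ until the rank is $k-1$. The nullity does not change, and some nonzero codeword vanishes on the enlarged set. Hence $k-1+\nul(A)\le n-d=k+t-1$.

(ii) A union of at most $t$ small circuits has rank at most $tr<k$, so it is not all of $[n]$. Thus any two distinct small circuits begin a sequence of $t+1$ small circuits, none contained in the union of its predecessors. The union of the sequence has nullity at least $t+1$. By (i) it has rank $k=(t+1)r$, so it has at least $(t+1)(r+1)$ elements. Therefore the circuits in the sequence are disjoint and have size $r+1$.
\end{proof}

\begin{defn}
A \emph{sunflower} in $\mC$ is a family of distinct small circuits $K\cup T_i$, $i\in[L]$, where $K,T_1,\dots,T_L$ are pairwise disjoint and all $T_i$ have the same size. The set $K$, which may be empty, is the \emph{core}, and the $T_i$ are the \emph{petals}. For $I\subseteq[L]$ we put $R_I=K\cup\bigcup_{i\in I}T_i$, and we let $\mC_I$ be the code $\mC$ shortened at $R_I$.
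\end{defn}

\begin{lemma}\label{lem:sun}
Consider a sunflower with $L\ge t+1$ petals of size $e$ and with core of size $c$. Put $u=k-c-t(e-1)$.
\begin{itemize}
\item[{\rm (i)}] We have $tc\le s$ and $r-s\le u\le e-1\le r$.
\item[{\rm (ii)}] If $|I|=t$, then $\mC_I$ is an MDS code of dimension $u$ and minimum distance $d$.
\item[{\rm (iii)}] If $|J|=t-1$, then $\mC_J$ has dimension $u+e-1$, and each of its nonzero words has at most $u+e-1$ zeros. For $i\notin J$, the petal $T_i$ is the support of a word of $\mC_J^\perp$.
\end{itemize}
\end{lemma}
\begin{proof}
Adding a petal to $R_I$ raises the nullity by at least one. For $|I|=t$ we have $\rk(R_I)\le tr<k$, so $\nul(R_I)\le t$ by Lemma \ref{lem:null}(i). It follows that $\nul(R_I)=|I|$ and $\rk(R_I)=c+|I|(e-1)$ whenever $|I|\le t$. In particular $u\ge k-tr=r-s$.

For $|I|=t+1$ the nullity exceeds $t$, so $k=\rk(R_I)\le c+(t+1)(e-1)$. This says that $u\le e-1$. Since $e-1\le r-c$, it also gives $k\le(t+1)r-tc$, that is, $tc\le s$. This proves (i).

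The rank formula gives the dimensions in (ii) and (iii). Since $n=d+k+t-1$, the two codes have lengths $d+u-1$ and $d+u+e-1$ respectively. Both have minimum distance at least $d$, which gives (ii) and the bound on zeros. Finally, a dual word of $\mC$ with support $K\cup T_i$ restricts to a dual word of $\mC_J$ with support $T_i$.
\end{proof}

\section{A Gluing Theorem for Shortened Codes}

The following theorem will be applied to the codes $\mC_J$ of Lemma \ref{lem:sun}(iii).

\begin{theorem}\label{thm:glue}
For all positive integers $u<e$ there are numbers $M$ and $q_1$ with the following property. Let $q\ge q_1$ be a power of a prime $p$ such that
\begin{equation}\label{eq:ue}
2u-e+1\ge3\left\lceil\frac up\right\rceil+2 .
\end{equation}
Let $V\subseteq\F_q^X$ be a code with $|X|\ge2q/3$, and let $T_1,\dots,T_M$ be disjoint subsets of $X$ of size $e$. Assume that
\begin{itemize}
\item[{\rm (a)}] $\dim V=u+e-1$, and each nonzero word has at most $u+e-1$ zeros;
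\item[{\rm (b)}] each $T_i$ is the support of a word of $V^\perp$;
\item[{\rm (c)}] shortening $V$ at $T_i$ gives a GRS code of dimension $u$, with locator $\xi_i$.
\end{itemize}
Then $\xi_i$ and $\xi_j$ are compatible for some $i\ne j$.
\end{theorem}

The proof is by contradiction and occupies this section. Note that \eqref{eq:ue} and $u<e$ imply $p\ge5$ and $u\ge 2u-e+1\ge5$.

\subsection{Passing to an infinite field}

Suppose the theorem fails for $u$ and $e$. For each $\nu\ge1$, choose a counterexample with $\nu$ sets $T_i$ over a field of order $q_\nu\ge\nu$. Take the ultraproduct along a nonprincipal ultrafilter. By \L o\'s's theorem we obtain an infinite field $F$, an infinite set $X$, a space $V\subseteq F^X$ and infinitely many disjoint $e$-sets $T_1,T_2,\dots$ satisfying (a)--(c) over $F$. No two of the locators $\xi_i$ are compatible. The characteristic $p$ of $F$ is zero or satisfies \eqref{eq:ue}.

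The hypothesis on $|X|$ is used only through the following property.
\begin{itemize}
\item[(W)] If $\Delta\in F[x]$ and, for some $i$, the value $\Delta(\xi_i(P))$ is a square in $F$ for all but finitely many $P\in X\setminus T_i$, then $\Delta$ is a constant times a square.
\end{itemize}
Indeed, suppose not. Then for infinitely many $\nu$ there is a polynomial over $\F_{q_\nu}$ of degree $\deg\Delta$, not a constant times a square, that takes square values at $2q_\nu/3-O(1)$ or more points. This contradicts Weil's bound. The same argument applies after $\xi_i$ is changed by a M\"obius transformation over $F$.

Any two elements of $X$ lie outside some $T_i$. So by (c), evaluation embeds $X$ in the affine space $V^*\otimes\Fb$. Let $X'$ be the set of points of $X$ lying on positive-dimensional components of the Zariski closure of $X$. Then $X\setminus X'$ is finite. On each positive-dimensional component the points of $X$ are dense, and they remain dense after finitely many are removed.

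Fix one such component $Y$ and three points $P_0,P_1,P_\infty\in X\cap Y$. Discard the indices $i$ for which $T_i$ contains one of these points. Normalize the remaining locators so that
\[
\xi_i(P_0)=0,\qquad \xi_i(P_1)=1,\qquad \xi_i(P_\infty)=\infty .
\]
Let $v_i$ be a corresponding multiplier. Define a linear map $\pi_i:\mP_u\to V$ by letting $\pi_i(f)$ equal $v_if(\xi_i)$ on $X\setminus T_i$ and $0$ on $T_i$. These maps are distinct. After passing to an infinite set of indices, we may assume that their Zariski closure $\Pi$ in $\operatorname{Hom}(\mP_u,V)\otimes\Fb$ is irreducible. The variety $\Pi$ has positive dimension, and it is defined over $F$ because it is the closure of a set of $F$-points.

For $P\in X\setminus\{P_\infty\}$, define a rational function on $\Pi$ by
\[
\chi_P(\pi)=\frac{\pi(x)(P)}{\pi(1)(P)} .
\]
If $P\notin T_i$, then $\chi_P$ is regular at $\pi_i$ with value $\xi_i(P)$. The identity
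\begin{equation}\label{eq:eval}
\pi(f)(P)=\pi(1)(P)\cdot f(\chi_P(\pi))\qquad(f\in\mP_u)
\end{equation}
holds at all such $\pi_i$, so it holds in the function field $\Fb(\Pi)$.

We will show that every $\chi_P$ is constant. Then all the remaining locators are compatible, which is the desired contradiction.

\subsection{Points on positive-dimensional components}

\begin{lemma}\label{lem:main}
The function $\chi_P$ is constant for every $P\in X'\setminus\{P_\infty\}$.
\end{lemma}

\begin{proof}
Suppose not. If $p=0$, put $a=1$. If $p>0$, let $a\ge1$ be the largest power of $p$ such that all these functions are $a$-th powers in $\Fb(\Pi)$. Write $\chi_P=\psi_P^a$. By the choice of $a$, there is a point $Q\in X'\setminus\{P_\infty\}$ with $\dd\psi_Q\ne0$. Local rings at smooth points are integrally closed, so $\psi_P$ is regular at every smooth point where $\chi_P$ is regular.

\medskip
\noindent\emph{Step 1. The relations of a deformation.}
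Let $\pi_i$ be a smooth point of $\Pi$, and let $\theta$ be an $F$-rational tangent vector there. By smoothness there is an $F[[\eps]]$-point $\pi_\eps$ of $\Pi$ with $\pi_\eps\equiv\pi_i+\eps\theta\pmod{\eps^2}$. Put
\[
O_i=\{y\in V^*\otimes\Fb:\ y(\pi_i(1))\ne0\},\qquad X_i=X'\cap O_i=X'\setminus(T_i\cup\{P_\infty\}).
\]
The coefficients of the power series
\begin{equation}\label{eq:series}
\frac{y(\pi_\eps(x))}{y(\pi_\eps(1))}
\end{equation}
are regular functions of $y\in O_i$. The constant term agrees with $\xi_i$ on $X\cap O_i$, and we denote it by $\xi_i$ as well. Let $z$ be the coefficient of $\eps^a$. At a point $P\in X_i$ the series equals $\psi_P(\pi_\eps)^a$. It therefore lies in $F[[\eps^a]]$, and
\begin{equation}\label{eq:z}
\chi_P(\pi_\eps)=\xi_i(P)+z(P)\eps^a+w_P\eps^{2a}+\cdots,\qquad z(P)=\bigl(\dd\psi_P(\theta)\bigr)^a .
\end{equation}

Let $\Phi_0,\Phi_1,\Phi_2:\mP_u\to V$ be the coefficients of $1,\eps^a,\eps^{2a}$ in $\pi_\eps$, and put
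\[
W=\{(f_0,f_1,f_2)\in\mP_u^3:\ \Phi_0(f_0)+\Phi_1(f_1)+\Phi_2(f_2)=0\}.
\]
By (a),
\begin{equation}\label{eq:dimW}
\dim W\ge3u-(u+e-1)=2u-e+1 .
\end{equation}
For $P\in X_i$, let $\alpha_P$ and $\beta_P$ be the coefficients of $\eps^a$ and $\eps^{2a}$ in $\pi_\eps(1)(P)/v_i(P)$. Put $\gamma_P=\alpha_Pz(P)+w_P$. By \eqref{eq:eval}, \eqref{eq:z} and Taylor's formula, the value of the word $\sum_j\Phi_j(f_j)$ at $P$ is $v_i(P)$ times
\begin{equation}\label{eq:rel}
\Bigl(f_0+z(P)f_1'+\tfrac12z(P)^2f_2''+\alpha_Pf_1+\beta_Pf_2+\gamma_Pf_2'\Bigr)(\xi_i(P)).
\end{equation}
So \eqref{eq:rel} vanishes for every $(f_0,f_1,f_2)\in W$ and every $P\in X_i$.

\medskip
\noindent\emph{Step 2. On $Y$, the function $z$ is a rational function of $\xi_i$.}
Consider the $F(x)$-span of the vectors
\begin{equation}\label{eq:rows}
\bigl(f_0,\ f_1',\ \tfrac12f_2'',\ f_1,\ f_2,\ f_2'\bigr),\qquad(f_0,f_1,f_2)\in W .
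\end{equation}
We claim that it contains a nonzero vector whose last three entries are zero.

Suppose it does not. Then on this span the first three entries are $F(x)$-linear functions of the last three. Hence $\mathbf y=(f_1,f_2,f_2')$ determines $f_0$, and it satisfies a fixed system $\mathbf y'=\mathbf yB$ with $B\in F(x)^{3\times3}$. The solutions of such a system have dimension at most $3$ over the field of constants. If $p=0$, this gives $\dim W\le3$.

If $p>0$, the field of constants is $F(x^p)$. Write each entry of $\mathbf y$ as $\sum_{l=0}^{p-1}x^lg_l(x^p)$, where $\deg g_l<\lceil u/p\rceil$. This gives $3p$ coordinates over $F(x^p)$. Since the solution space has dimension at most $3$, some three of these coordinates determine a solution. Therefore $\dim W\le3\lceil u/p\rceil$. In both cases we have a contradiction with \eqref{eq:dimW} and \eqref{eq:ue}, which proves the claim.

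Clearing denominators, we obtain a nonzero vector $(c_0,c_1,c_2,0,0,0)$ that is an $F[x]$-combination of the vectors \eqref{eq:rows}. By \eqref{eq:rel},
\begin{equation}\label{eq:quad}
c_0(\xi_i(P))+c_1(\xi_i(P))\,z(P)+c_2(\xi_i(P))\,z(P)^2=0\qquad(P\in X_i).
\end{equation}
The values $\xi_i(P)$ are distinct and infinite in number, so $(c_1,c_2)\ne(0,0)$. Since $z(P)\in F$, the discriminant $c_1^2-4c_0c_2$ takes a square value at each $\xi_i(P)$ with $P\in X_i$. By (W) it is a square in $\Fb[x]$. So the one or two roots of the polynomial with coefficients $c_0,c_1,c_2$ lie in $\Fb(x)$.

For all but finitely many $P\in X_i$, the value $z(P)$ is the value at $\xi_i(P)$ of one of these roots. As $Y$ is irreducible and $X_i\cap Y$ is dense in it, one root $\zeta=b_1/b_2$, with $b_1,b_2\in\Fb[x]$, satisfies
\begin{equation}\label{eq:zeta}
b_2(\xi_i)\,z=b_1(\xi_i)\quad\text{on }Y\cap O_i .
\end{equation}

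\medskip
\noindent\emph{Step 3. We have $\dd\psi_P=0$ for all $P\in (X\cap Y)\setminus\{P_\infty\}$.}
For $(\pi,y)\in\Pi\times Y$, the functional $y\circ\pi$ on $\mP_u$ is a multiple of an evaluation. Indeed, this is a closed condition, and it holds on the dense set of pairs $(\pi_j,P)$ with $P\in X\cap Y$. Where $y\circ\pi\ne0$, the evaluation point defines a morphism $\chi$ to $\PP^1$. By our normalization, $\chi(\cdot,P_0)$, $\chi(\cdot,P_1)$ and $\chi(\cdot,P_\infty)$ are the constants $0$, $1$ and $\infty$.

By Bertini's theorem, finitely many points of an irreducible variety of positive dimension lie on an irreducible curve. Fix such a curve in $Y$ through $P_0,P_1,P_\infty$, and let $Z$ be its smooth projective model. Then $\chi$ induces a rational map $\Pi_{\rm smooth}\times Z\dashrightarrow\PP^1$. Its indeterminacy locus has codimension at least two, so the projection of this locus to $\Pi$ is not dense. Hence there is a dense open smooth subset $\Pi^\circ\subseteq\Pi$ such that $\chi$ is a morphism on $\Pi^\circ\times Z$.

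Now carry out Steps 1 and 2 at any $\pi_i\in\Pi^\circ$, with any $\theta$. On $Z$, the function $\xi_i=\chi(\pi_i,\cdot)$ takes the values $0$ and $1$, so it maps $Z$ onto $\PP^1$. By \eqref{eq:zeta} we have $z=\zeta(\xi_i)$ on $Z$. The coefficients of $\eps,\dots,\eps^{a-1}$ in \eqref{eq:series} vanish on $X_i\cap Y$, and hence on $Y\cap O_i$. Thus on $Z$,
\[
\chi(\pi_\eps,\cdot)=\xi_i+\zeta(\xi_i)\,\eps^a+\cdots,\qquad
\frac1{\chi(\pi_\eps,\cdot)}=\frac1{\xi_i}-\frac{\zeta(\xi_i)}{\xi_i^2}\,\eps^a+\cdots .
\]
Because $\chi$ is a morphism, the coefficients of the first series are regular at every point of $Z$ where $\xi_i$ is finite. So $\zeta$ has no finite pole and is a polynomial. At a point above $P_\infty$, all coefficients of the second series are regular and vanish. This gives $\deg\zeta\le1$. At points above $P_0$ and $P_1$ the first series is constant, so $\zeta(0)=\zeta(1)=0$. Therefore $\zeta=0$. We may take $b_1=0$ and $b_2=1$ in \eqref{eq:zeta}, so $z=0$ on $Y\cap O_i$.

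Fix $P\in(X\cap Y)\setminus\{P_\infty\}$. By \eqref{eq:z}, we have shown that $\dd\psi_P(\theta)=0$ for every $\pi_i\in\Pi^\circ$ with $P\notin T_i$ and every $F$-rational tangent vector $\theta$ at $\pi_i$. These points are dense, and these vectors span the tangent spaces. Hence $\dd\psi_P=0$.

\medskip
\noindent\emph{Step 4. Passing from $Y$ to the other components.}
By density, we can choose a smooth point $\pi_i$ with $Q\notin T_i$ and a vector $\theta$ with $\dd\psi_Q(\theta)\ne0$. Carry out Step 1 for this choice. Then $z(Q)\ne0$.

By Step 3, for $P\in X_i\cap Y$ the function $\chi_P$ is constant or a $pa$-th power. Since $p\ne2$, we get $z(P)=w_P=0$, and so $\gamma_P=0$. Define the $F[x]$-module
\[
\mM=\{(f_0,f_1,f_2)\in F[x]^3:\ (f_0+\alpha_Pf_1+\beta_Pf_2)(\xi_i(P))=0\text{ for all }P\in X_i\cap Y\}.
\]
Let $\mM_j$ be the space of its elements of degree at most $j$. By (a), a word of $V$ that vanishes on the infinite set $X_i\cap Y$ is zero. So \eqref{eq:rel} shows that $W=\mM_{u-1}$.

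The determinant of any three elements of $\mM$ has infinitely many roots, so it is zero. Hence the coefficient vectors of $x^j$ of the elements of $\mM_j$ span a space of dimension at most two. This means $\dim\mM_j-\dim\mM_{j-1}\le2$. Since $\dim W\ge5$, there is a nonzero $\mathbf g=(g_0,g_1,g_2)\in\mM_{u-3}$. We have $(g_1,g_2)\ne(0,0)$, as otherwise $g_0$ would have infinitely many roots. Moreover, $h\mathbf g\in W$ whenever $\deg h\le2$.

Let $P$ be any point of $X_i$, not necessarily on $Y$, and apply \eqref{eq:rel} to $h\mathbf g$.
\begin{itemize}
\item If $g_2\ne0$, take $h=(x-\xi_i(P))^2$. This gives $z(P)^2g_2(\xi_i(P))=0$.
\item If $g_2=0$, take $h=x-\xi_i(P)$. This gives $z(P)g_1(\xi_i(P))=0$.
\end{itemize}
In either case $z(P)=0$ for all but finitely many $P\in X_i$. By density, $z$ vanishes on the intersection of $O_i$ with every positive-dimensional component of the closure of $X$. In particular $z(Q)=0$, a contradiction.
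\end{proof}

\subsection{Isolated points}

It remains to treat the finitely many points outside $X'$, which matter for an exact bound on the length. This is where hypothesis (b) is used.

\begin{lemma}\label{lem:iso}
The function $\chi_Q$ is constant for every $Q\in X\setminus X'$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:main}, there is an injective map $\xi:X'\to\PP^1(F)$ that agrees with each $\xi_j$ on $X'\setminus T_j$. Fix an index $i$ with $T_i\subseteq X'$, and let $\lambda$ be a dual word with support $T_i$. For $j\ne i$,
\begin{equation}\label{eq:check}
\sum_{P\in T_i}\lambda_P\,v_j(P)\,f(\xi(P))=0\qquad(f\in\mP_u).
\end{equation}
These are $u$ independent linear conditions, the same for every $j$. So the restrictions of the $v_j$ to $T_i$ lie in a space of dimension $e-u$.

Suppose that $\chi_Q$ is not constant. Then it takes infinitely many values at the points $\pi_j$. Choose a set $J$ of $e-u+1$ indices other than $i$ such that the values $\xi_j(Q)$, $j\in J\cup\{i\}$, are defined and distinct. There are scalars $\kappa_j$, not all zero, such that $\sum_{j\in J}\kappa_jv_j$ vanishes on $T_i$. For every $f$, the word $\sum_{j\in J}\kappa_j\pi_j(f)$ then vanishes on $T_i$. By (c), there is a linear map $\Lambda:\mP_u\to\mP_u$ with
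\begin{equation}\label{eq:Lambda}
\sum_{j\in J}\kappa_j\pi_j(f)=\pi_i(\Lambda f)\qquad(f\in\mP_u).
\end{equation}
Evaluating at infinitely many points of $X'$ gives the polynomial identity $\Lambda f=f\cdot\Lambda1$. Taking $f=x^{u-1}$ shows that $\Lambda1$ is a constant $\kappa$. Now evaluate \eqref{eq:Lambda} at $Q$:
\[
\sum_{j\in J}\kappa_jv_j(Q)f(\xi_j(Q))=\kappa\,v_i(Q)f(\xi_i(Q))\qquad(f\in\mP_u).
\]
This is a nontrivial relation among evaluations at $e-u+2$ distinct points. But $2u-e+1\ge5$ gives $e-u+2\le u$, so these evaluations are independent. This is a contradiction.
\end{proof}

By Lemmas \ref{lem:main} and \ref{lem:iso}, every $\chi_P$ is constant. This completes the proof of Theorem \ref{thm:glue}.

\section{Upper Bounds on the Length}

In this section, $M$ denotes a number for which Theorem \ref{thm:glue} holds for all pairs $u<e\le r+1$. It depends only on $r$.

Let $\mC$ be a Singleton-optimal code with $d>\delta(q)$. Assume \eqref{eq:H}, and let $q$ be large in terms of $r$. Consider a sunflower with at least $t+1$ petals. By Lemma \ref{lem:sun}(i),
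\[
2u-e+1\ge2(r-s)-r=r-2s\ge3\left\lceil\frac up\right\rceil+2 .
\]
So \eqref{eq:ue} holds and $u\ge5$. By Lemmas \ref{lem:sun}(ii) and \ref{lem:SV}, each $\mC_I$ with $|I|=t$ is a GRS code. Choose a locator $\xi_I$ for it. Since $d>2q/3$, Lemma \ref{lem:sun}(iii) allows us to apply Theorem \ref{thm:glue} to the codes $\mC_J$. We obtain:
\begin{itemize}
\item[(G)] If $|J|=t-1$, then among any $M$ indices outside $J$ there are two, $i$ and $j$, such that $\xi_{J\cup\{i\}}$ and $\xi_{J\cup\{j\}}$ are compatible.
\end{itemize}

Call two $t$-sets \emph{neighbours} if they arise from a set $\{i_1<\dots<i_{t+1}\}$ by deleting $i_l$ and $i_{l+1}$ respectively, for some $l\in[t]$.

\begin{lemma}\label{lem:patch}
Suppose that the sunflower has at least $t+3$ petals, and that $\xi_I$ and $\xi_{I'}$ are compatible for all neighbours $I,I'\subseteq[t+2]$. Then there is an injective map $\xi:[n]\setminus K\to\PP^1(\F_q)$ that restricts to a locator of $\mC_I$ for every $t$-set $I\subseteq[t+2]$. In particular, $n\le q+1+|K|$.
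\end{lemma}
\begin{proof}
Normalize all these locators to take the values $0,1,\infty$ at three fixed coordinates of $T_{t+3}$. Then the locators of neighbours agree wherever both are defined.

Let $P\notin K$. The $t$-sets $I\subseteq[t+2]$ with $P\notin R_I$ are the $t$-subsets of a set $S$, where $S$ is $[t+2]$ with at most one element removed. Any such $I$ can be moved to the set of the $t$ smallest elements of $S$ by lowering its first element, then its second, and so on. Each move passes to a neighbour inside $S$. So $\xi_I(P)$ does not depend on $I$, and we call it $\xi(P)$. Any two coordinates outside $K$ lie outside a common $R_I$, so $\xi$ is injective.
\end{proof}

\subsection{The case of constant dimension}

\begin{proof}[Proof of Theorem \ref{thm:A}]
We may assume $n\ge q+2$. Then $d\ge q+3-k-t>\delta(q)$ for large $q$.

There are at least $n/(r+1)$ small circuits, and at least $n/(r+1)^2$ of them have the same size. By the Erd\H os--Rado sunflower lemma \cite{ER}, $\mC$ has a sunflower whose number of petals tends to infinity with $q$. If $\mC$ has disjoint recovery sets, we instead choose one circuit inside each set of the partition and keep those of the most frequent size. This gives such a sunflower with $K=\emptyset$.

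Colour each set of indices $\{i_1<\dots<i_{t+1}\}$ by the set of those $l\in[t]$ for which deleting $i_l$ and deleting $i_{l+1}$ give compatible locators. There are at most $2^t$ colours. By Ramsey's theorem, for large $q$ there is a set $H$ of $M+t+3$ indices all of whose $(t+1)$-subsets have the same colour.

Given $l\in[t]$, let $J$ consist of the $l-1$ smallest and the $t-l$ largest elements of $H$. By (G), there are $i<j$ in $H\setminus J$ such that $\xi_{J\cup\{i\}}$ and $\xi_{J\cup\{j\}}$ are compatible. In $J\cup\{i,j\}$, these two indices occupy positions $l$ and $l+1$. So $l$ belongs to the common colour, which is therefore all of $[t]$.

Thus any two neighbours in $H$ have compatible locators. Lemma \ref{lem:patch}, applied to the petals indexed by $H$, gives $n\le q+1+|K|$. Finally, $|K|\le\lfloor s/t\rfloor$ by Lemma \ref{lem:sun}(i), and $K=\emptyset$ in the disjoint case.
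\end{proof}

\subsection{The case that $r$ divides $k$}

Here $t$ may grow with $q$, so Ramsey's theorem is not available. Instead, one compatible pair forces all pairs to be compatible.

\begin{proof}[Proof of Theorem \ref{thm:C}]
Condition \eqref{eq:H} holds because $s=0$, $r\ge5$ and $p\ge7$. By Lemma \ref{lem:null}(ii), the small circuits $T_1,\dots,T_N$ form a sunflower with empty core, $e=r+1$ and $u=r$. Since $N-t=(d+r-1)/(r+1)$, we have $N\ge t+M+3$ once $q$ is large in terms of $r$ alone.

Fix $J$ with $|J|=t-1$, and let $X=[n]\setminus R_J$. By (G), there are $j_1,j_2\notin J$ for which $\xi_{J\cup\{j_1\}}$ and $\xi_{J\cup\{j_2\}}$ are compatible. After a M\"obius transformation, they are restrictions of a single map $\omega:X\to\PP^1(\F_q)$. Let $v_1,v_2$ be the corresponding multipliers, extended by zero to $X$. Then $v_1f(\omega)$ and $v_2f(\omega)$ lie in $\mC_J$ for all $f\in\mP_r$.

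Let $i\notin J\cup\{j_1,j_2\}$. As in \eqref{eq:check}, the restrictions of $v_1$ and $v_2$ to $T_i$ lie in a space of dimension $e-u=1$. Both are nonzero, so some $v=v_1-\kappa v_2$ vanishes on $T_i$. The map $f\mapsto vf(\omega)$ is injective, as we see by restricting to $T_{j_2}$. By dimension, these words make up all of $\mC_{J\cup\{i\}}$. That code is MDS of dimension at least two. Hence on $X\setminus T_i$ the function $v$ has no zero and $\omega$ is injective.

So $\omega$ restricts to a locator of $\mC_{J\cup\{i\}}$ for every $i\notin J$. By Lemma \ref{lem:unique}, the locators $\xi_{J\cup\{i\}}$ are pairwise compatible. As $J$ was arbitrary, Lemma \ref{lem:patch} applies. It gives an injective map $\xi:[n]\to\PP^1(\F_q)$, and so $n\le q+1$.

It remains to describe $\mC$. For $l\in[t+1]$, let $w_l$ be a multiplier of $\mC_{[t+1]\setminus\{l\}}$ for the locator $\xi$, extended by zero to $[n]$. The spaces $\{w_lf(\xi):f\in\mP_r\}$ lie in $\mC$. On $T_l$, the $l$-th space restricts injectively and the others vanish. So their sum is direct and has dimension $(t+1)r=k$. It therefore equals $\mC$.

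For each $i\in[N]$, let $\lambda$ be a dual word with support $T_i$. The vectors $w\in\F_q^{T_i}$ with $\sum_{P\in T_i}\lambda_Pw_Pf(\xi(P))=0$ for all $f\in\mP_r$ form a line. This line is spanned by a vector $(\eta_P)_{P\in T_i}$ with no zero entry. Hence $w_l(P)=b^{(l)}_i\eta_P$ for $P\in T_i$, with suitable scalars $b^{(l)}_i$.

Let $\mB\subseteq\F_q^N$ be the span of the $t+1$ independent vectors $\mathbf b^{(l)}$. Then $\mC$ has the stated form. A nonzero word of $\mB$ with $t+1$ zeros would give a nonzero word of $\mC$ with $(t+1)(r+1)>n-d$ zeros. So $\mB$ is MDS.
\end{proof}

\section{A Construction with Overlapping Recovery Sets}

We start from the partition of the projective line used in \cite{JMX}. In the codes of \cite{TB,JMX}, a Reed--Solomon word is required to satisfy a parity check on every part. We allow these checks to fail, and we record the failure in $c$ extra coordinates that are shared by the parts. Appending coordinates that identify a coset of a subcode is the idea of Construction X \cite[Chapter 18]{MS}. Here it serves to restore locality.

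\begin{proof}[Proof of Theorem \ref{thm:B}]
Put
\[
N=\frac{q+1}e,\qquad m=N-t-1\ge0,\qquad d=q+2+c-k-t .
\]
Thus $d$ is the right-hand side of \eqref{eq:S} for $n=q+1+c$. From $e=r+1-c$ and \eqref{eq:ts} we get
\begin{equation}\label{eq:deg}
d-2=me+(s-tc).
\end{equation}

The group $\mathrm{PGL}_2(q)$ has a cyclic subgroup of order $q+1$ acting regularly on $\PP^1(\F_q)$. Its subgroup of order $e$ has $N$ orbits $T_1,\dots,T_N$ there, each of size $e$. The quotient map is given by two coprime binary forms $g_0,g_1$ of degree $e$ over $\F_q$. It sends the orbits to distinct points $(\alpha_i:\beta_i)\in\PP^1(\F_q)$. Fix a representative vector for each point $P\in\PP^1(\F_q)$. Then
\[
(g_0(P),g_1(P))=\mu_P\,(\alpha_i,\beta_i),\qquad\mu_P\ne0\qquad(P\in T_i).
\]

Since $s-tc\ne1$, there is a form $h$ of degree $s-tc$ with no zero on $\PP^1(\F_q)$: take a nonzero constant or an irreducible form. Put $\lambda_P=h(P)\mu_P^m\ne0$. For a word $\mathbf y$ indexed by $\PP^1(\F_q)$, define $\sigma(\mathbf y)\in\F_q^N$ by
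\[
\sigma(\mathbf y)_i=\sum_{P\in T_i}\lambda_Py_P .
\]

Let $\mG$ be the dual of the code obtained by evaluating the forms of degree $d-2$ on $\PP^1(\F_q)$. It is a $[q+1,q+2-d,d]$ MDS code. Let $\mathcal D\subseteq\F_q^N$ be the dual of the code obtained by evaluating the forms of degree $m$ at the vectors $(\alpha_i,\beta_i)$. It has dimension $N-m-1=t$.

If $A$ is a form of degree $m$, then $h\cdot A(g_0,g_1)$ has degree $d-2$ by \eqref{eq:deg}. Its value at $P\in T_i$ is $\lambda_PA(\alpha_i,\beta_i)$. Hence $\sum_iA(\alpha_i,\beta_i)\sigma(\mathbf y)_i=0$ for every $\mathbf y\in\mG$. In other words, $\sigma(\mG)\subseteq\mathcal D$.

Since $c\le t$, we can choose linearly independent $\mathbf a_1,\dots,\mathbf a_c\in\mathcal D$. Define
\[
\mC=\Bigl\{(\mathbf y,\mathbf z)\in\mG\times\F_q^c:\ \sigma(\mathbf y)=\sum_{j=1}^cz_j\mathbf a_j\Bigr\}.
\]
This code has length $q+1+c$. We check its other parameters.

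\emph{Dimension.} The code is the kernel of a linear map into $\mathcal D$. So its dimension is at least $(q+2-d)+c-t=k$.

\emph{Distance.} If $\mathbf y=\mathbf0$, then $\mathbf z=\mathbf0$. So every nonzero word contains a nonzero word of $\mG$ and has weight at least $d$.

\emph{Locality.} The $i$-th defining equation involves every coordinate of $T_i$ and at most $c$ further coordinates. Its weight is therefore at most $e+c=r+1$. Each $z_j$ occurs in some equation, because $\mathbf a_j\ne\mathbf0$.

Any $k$-dimensional subcode of $\mC$ thus has locality $r$ and minimum distance at least $d$. By \eqref{eq:S}, it is Singleton-optimal.
\end{proof}

If the locality grows with $q$, the gain from overlap can be a power of $q$, even when the distance is proportional to the length.

\begin{exm}
Fix $0<\lambda<1$, and let $q=\ell^3$ for a large prime power $\ell$. Put
\[
e=\ell^2-\ell+1,\qquad t=c=\lfloor(1-\lambda)\ell\rfloor,\qquad r=e+t-1,\qquad s=t^2 .
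\]
Then $q+1=(\ell+1)e$. Since $t\le\ell-1$, we have $s\le r-2$, so $k=(t+1)r-s\not\equiv1\pmod r$. Theorem \ref{thm:B} gives a Singleton-optimal code with
\[
n=q+1+\lfloor(1-\lambda)q^{1/3}\rfloor,\qquad d=(\ell-t)e+2=(\lambda+o(1))\,n .
\]
So for unrestricted locality, no bound of the form $n\le q+O(1)$ holds for codes with $k\not\equiv1\pmod r$ and distance proportional to the length.
\end{exm}

\end{document}
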